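# The Number of Switches in Minimal Effort Maneuvers between Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal effort controls of oscillatory systems typically switch more often as the horizon $T$ grows. We show that transfers between equilibria behave differently. Consider a controllable linear system with one rigid-body chain, on which every input acts. If this Jordan block is longer than every other Jordan block on the imaginary axis, the number of switches is bounded independently of $T$. For single-input systems with purely imaginary spectrum the condition is also necessary. For a single-input spacecraft with finitely many distinct undamped modes we give an explicit bound and an exact description of all long maneuvers. No bound can depend on the number of modes alone. Finally we treat nonlinear mechanical systems with one actuated cyclic coordinate, at a nondegenerate stable equilibrium with controllable linearization. For large $T$, every optimal control is a rigid-body control outside a window of fixed length. If the frequencies are rationally independent, it is bang-bang with boundedly many switches for all $T$ outside a set of density zero.

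## 1 Introduction

This paper concerns the switching structure of the minimal effort problem

$$
(1.1)\qquad
\begin{cases}
\min\ \frac1q\sum_{j=1}^m |v_j|_{L^\infty(0,T)}^q\\
\text{subject to }\ \frac{d}{dt}x=f(x,v),\quad x(0)=x_0,\quad x(T)=x_1,
\end{cases}
$$

when $x_0$ and $x_1$ are equilibria of the uncontrolled system.

Ito and Kunisch [IK] solve (1.1) by a semi-smooth Newton method. One of their motivations is that methods based on switching times need the number of switches in advance, and this number is generally unknown. Yet their single-input flexible spacecraft switches three times for every horizon in their Table 1, although the longest horizon covers about five periods of the vibration. We ask for which systems the number of switches stays bounded, and where the switches lie.

For a linear system with $n$ states and real spectrum, Feldbaum's theorem [F] gives at most $n-1$ switches per input. If complex eigenvalues dominate, the number of zeros of a fixed switching function typically grows linearly in $T$; see [DOM]. For nonlinear systems, Sussmann [S] obtains bounds under Lie bracket conditions, but these bounds depend on the horizon.

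Rest-to-rest slewing of flexible structures was studied in [SKM, BBC], where the antisymmetry of the optimal control is established and switching times are computed. For one undamped mode Pao [P] proved that there are at most three switches, and Keppler [K] gives an analytical solution. For $\nu$ modes, computations commonly start from the guess of $2\nu+1$ switches. On the other hand, the number of switches of a velocity-controlled pendulum grows with the distance travelled [CAS]. We know of no earlier bound that is uniform in $T$ for several oscillatory modes, and of no criterion that separates these behaviors.

For a linear system, let $r$ be the multiplicity of the eigenvalue $0$. Let $d$ be the size of the largest Jordan block of a nonzero imaginary eigenvalue, with $d=0$ if there is none. Our main conclusion is the following.

> For a controllable single-input system with purely imaginary spectrum, the number of switches of the optimal transfer between two distinct equilibria is bounded uniformly in $T$ if and only if $d<r$.

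Sufficiency holds with arbitrary additional stable and unstable modes, and for several inputs under (H2) below. Necessity is proved only in the stated setting. For one input the results apply equally to time-optimal controls.

Section 2 contains the assumptions and the dual problem. Sections 3 and 4 prove sufficiency and necessity. Section 5 gives explicit results for flexible spacecraft, and Section 6 treats nonlinear mechanical systems. One lemma is proved in the Appendix.

## 2 Problem statement and basics

In Sections 2–5 we take $f(x,v)=Ax+Bv$, with $A\in\mathbb R^{n\times n}$ and $B=(b_1,\dots,b_m)$. Further $1<q<\infty$ and $q'=q/(q-1)$. We assume:

**(H1)** $(A,B)$ is controllable, $Ax_0=Ax_1=0$, and $x_0\ne x_1$.

**(H2)** $\dim\ker A=1$, and no $b_j$ lies in the range of $A$.

For $m=1$, (H2) follows from (H1), because $\operatorname{rank}[A,B]=n$. The single-input example of [IK] satisfies both conditions. Its two-input example does not satisfy (H2).

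We write $|\cdot|_1$ for the norm of $L^1(0,T)$, $D=d/dt$, and $a_-=\max(-a,0)$. The letters $c,C$ denote positive constants that are independent of $T$ and may change from line to line.

Let $\mathcal V$ be the space of switching functions $\sigma(t)=B^Te^{-A^Tt}\mu$, $\mu\in\mathbb R^n$. By controllability $\sigma$ determines $\mu$, so we may set $\kappa(\sigma)=\mu\cdot(x_1-x_0)$. A control $v$ is admissible if and only if

$$
\sum_j\int_0^T\varphi_jv_j\,dt=\kappa(\varphi)\qquad\text{for all }\varphi\in\mathcal V.
$$

Split $\mathcal V=\mathcal P\oplus\mathcal W\oplus\mathcal H$ according to the zero, the nonzero imaginary, and the remaining eigenvalues. Since $A(x_1-x_0)=0$, the nonzero functional $\kappa$ vanishes on $D\mathcal V$. This space has codimension one, so

$$
\mathcal V_0:=\ker\kappa=D\mathcal P\oplus\mathcal W\oplus\mathcal H.
$$

The elements of $D\mathcal P$ are polynomials of degree at most $r-2$.

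Fix $\sigma^*\in\mathcal P$ with $\kappa(\sigma^*)=1$. Then $D^{r-1}\sigma^*=B^T\mu$ for some nonzero $\mu\in\ker A^T$. By (H2), it follows that $\sigma_j^*=\beta_jt^{r-1}+\dots$ with $\beta_j\neq0$. After changing signs of inputs we may assume $\beta_j>0$.

The next lemma is the classical duality for minimal effort; compare [N].

**Lemma 2.1.** *Let $\sigma$ minimize $\sum_j|\sigma_j|_1^{q'}$ over $\{\sigma\in\mathcal V:\kappa(\sigma)=T^{1-r}\}$. Then (1.1) has the unique solution $v_j=\gamma_j\operatorname{sgn}\sigma_j$, where $\gamma_j=\lambda|\sigma_j|_1^{q'-1}$ for some $\lambda>0$. For every $\varphi\in\mathcal V_0$,*

$$
\sum_j\gamma_j\int_0^T\varphi_j\operatorname{sgn}\sigma_j\,dt=0, \tag{2.1}
$$

$$
\sum_j\gamma_j|\sigma_j|_1\le\sum_j\gamma_j|\sigma_j+\varphi_j|_1. \tag{2.2}
$$

*Proof.* A minimizer exists since $\mathcal V$ is finite dimensional. Each $\sigma_j$ is analytic with nonzero polynomial part, so its zeros are isolated. The dual cost is therefore differentiable at $\sigma$. The multiplier rule says that $v$ is admissible for a suitable $\lambda$, and testing with $\sigma$ gives $\lambda>0$. This proves (2.1), which implies (2.2).

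Every admissible $\tilde v$ satisfies

$$
\kappa(\sigma)\le\Big(\sum_j|\sigma_j|_1^{q'}\Big)^{1/q'}\Big(\sum_j|\tilde v_j|_{L^\infty}^q\Big)^{1/q},
$$

with equality exactly for $\tilde v=v$. □

Let $N(T)$ be the total number of sign changes of $v_1,\dots,v_m$ in $(0,T)$. Changing the two equilibria only rescales $v$, so $N(T)$ does not depend on them.

**Remark 2.1.** For $m=1$ these controls are exactly the time-optimal controls between equilibria. A time-optimal control has the form $\gamma\operatorname{sgn}\sigma$ with $0\ne\sigma\in\mathcal V$, and so has minimal effort by Hölder's inequality. Conversely, a control that arrived earlier with the same bound could be extended by zero. This would contradict uniqueness in Lemma 2.1.

We also need three elementary facts.

**Lemma 2.2.** *Fix a real monic polynomial $\chi$ of degree $n$, and let $g\not\equiv0$ be a real solution of $\chi(D)g=0$. The following hold with constants independent of $g$.*

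*(a) The function $g$ has at most $C(1+|J|)$ zeros in any interval $J$.*

*(b) For intervals $J$ of bounded length and $t\in J$, we have $\sup_J|g|\ge c|J|^{n-1}\sum_{i<n}|g^{(i)}(t)|$.*

*(c) If the roots of $\chi$, with repetitions, are $\pm i\omega_k$ with $\omega_k>0$, then $g$ takes both signs on every interval longer than $L_0=\sum_k\pi/\omega_k$.*

*Proof.* (a) Suppose that $J$ contains $n$ zeros. Then each of $g,\dots,g^{(n-1)}$ vanishes somewhere in $J$. Their common maximum $S$ over $J$ thus satisfies $S\le C|J|S$, which gives $|J|\ge c$.

(b) The Taylor polynomial of degree $n-1$ at $t$ satisfies the estimate, and the remainder is at most $C|J|^n\sum_{i<n}|g^{(i)}(t)|$. This settles short intervals. For the others, pass to a subinterval.

(c) The product of the operators $g\mapsto g+g(\cdot+\pi/\omega_k)$ annihilates $g$. It is a positive combination of shifts in $[0,L_0]$. If $g\ge0$ or $g\le0$ on a longer interval, then $g$ vanishes on a subinterval, which is impossible. □

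## 3 A bound that is uniform in the horizon

Set

$$
\tau_i=\sin^2\frac{i\pi}{2r}\quad(0\le i\le r),\qquad U(x)=\prod_{i=1}^{r-1}(x-\tau_i).
$$

By the theorem of Korkine and Zolotarev [DL, Chapter 3], $\operatorname{sgn}U$ is orthogonal on $(0,1)$ to all polynomials of degree at most $r-2$. Moreover, $U$ is the unique monic polynomial of degree $r-1$ with least $L^1(0,1)$ norm.

**Theorem 3.1.** *(Uniform bound and localization) Assume (H1), (H2) and $d<r$. There are constants $\bar N$ and $L$, depending only on $A,B,q$, such that $N(T)\le\bar N$ for all $T>0$. Every switching time lies within distance $L$ of one of the points $\tau_iT$, $0\le i\le r$.*

The proof separates neutral and hyperbolic modes, as in the asymptotic theory of reachable sets [O]. Each component of an element of $\mathcal V$ has the form $g+h$, where

$$
g(t)=\sum_\omega P_\omega(t/T)e^{i\omega t},\qquad h(t)=h^-(t)+h^+(t-T).
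$$

Here $i\omega$ runs through the imaginary eigenvalues including $0$, and the $P_\omega$ are polynomials of degree less than $n$. The functions $h^-$ and $h^+$ lie in fixed finite dimensional spaces, and decay exponentially at $+\infty$ and $-\infty$ respectively. Put

$$
[g]=\max_\omega|P_\omega|_{C[0,1]},\qquad [h]=|h^-|_{L^1(0,1)}+|h^+|_{L^1(-1,0)}.
$$

**Lemma 3.1.** *For large $T$ the following hold.*

*(a) On $[0,T]$ we have $|g|\le C[g]$ and $|h(t)|\le C[h]e^{-c\min(t,T-t)}$.*

*(b) If $P_0=0$, then $|\int_Jg|\le C[g]$ for every interval $J\subset[0,T]$.*

*(c) $|g+h|_1\ge c(T[g]+[h])$.*

*Proof.* Part (a) follows from equivalence of norms, and (b) from integration by parts.

Integrating the mixed terms of $|g|^2$ by parts gives $\int_{T/3}^{2T/3}|g|^2\ge cT[g]^2$. With (a), the middle third of $[0,T]$ therefore contributes at least $cT[g]-o(1)[h]$ to $|g+h|_1$. The two unit intervals at the ends contribute at least $c[h]-C[g]$. Adding these proves (c). □

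*Proof of Theorem 3.1.* By Lemma 2.2(a), it suffices to prove the localization for large $T$.

Write $U(x)=\sum_{i<r}c_i(d/dx)^ix^{r-1}$, so that $c_0=1$, and put

$$
\sigma^0=T^{1-r}\sum_{i<r}c_iT^iD^i\sigma^*.
$$

Then $\kappa(\sigma^0)=T^{1-r}$, and $\sigma^0_j=\beta_jU(t/T)+O(1/T)$ on $[0,T]$. Decompose the minimizer of Lemma 2.1 as

$$
\sigma=\sigma^0+g+h,\qquad g\in D\mathcal P\oplus\mathcal W,\quad h\in\mathcal H.
$$

*Step 1: a first estimate.* Comparison with $\sigma^0$ gives $|\sigma_j|_1\le CT$. As a polynomial in $t/T$, the polynomial part of $\sigma_j$ has leading coefficient $\beta_j$. Lemma 3.1(c) therefore yields

$$
cT\le|\sigma_j|_1\le CT,\qquad [\sigma_j^0+g_j]\le C. \tag{3.1}
$$

In particular, the ratios $\gamma_i/\gamma_j$ of the weights in (2.1) and (2.2) are bounded. This step does not use $d<r$.

*Step 2: the hyperbolic part.* By (3.1) we have $|\sigma_j-h_j|\le K$ for a constant $K$. Hence, almost everywhere,

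$$
h_j\operatorname{sgn}\sigma_j\ge|h_j|-2\sqrt{K|h_j|}.
$$

Take $\varphi=h$ in (2.1). Lemma 3.1 gives $\max_j[h_j]\le C\max_j[h_j]^{1/2}$, and so $[h_j]\le C$.

Let $u^0(t)=\operatorname{sgn}U(t/T)$. Let $Z_\ell$ be the set of times in $[0,T]$ within distance $\ell$ of some $\tau_iT$, $0\le i\le r$. The zeros of $U$ are simple and lie in $(0,1)$. Consequently, any estimate

$$
|F(t)-\beta_jU(t/T)|\le C\big(T^{-1}+e^{-c\min(t,T-t)}\big) \tag{3.2}
$$

implies, for some fixed $\ell$ and all large $T$, that

$$
0<u^0F\le2\beta_j|U(t/T)|\qquad\text{on }[0,T]\setminus Z_\ell. \tag{3.3}
$$

We have shown (3.2) for $F=\sigma_j-g_j$. It remains to prove that

$$
M:=\max_j[g_j]\le C/T.
$$

Then (3.2) holds for $F=\sigma_j$, and (3.3) gives the theorem. If $r=1$, then $d=0$ and $g=0$. So let $r\ge2$.

*Step 3: the loss caused by $g$ is at most $CM$.* Fix $\ell$ such that (3.3) holds for each $F=\sigma_j-g_j$. Every integrable $F$ satisfies

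$$
|F|_1=\int u^0F+2\int(u^0F)_-.
$$

We apply this identity to $\sigma_j$ and to $\sigma_j-g_j$.

The polynomial part of $g_j$ is orthogonal to $u^0$, so Lemma 3.1(b) gives $|\int u^0g_j|\le CM$. The function $(u^0(\sigma_j-g_j))_-$ vanishes outside $Z_\ell$. On $Z_\ell$, which has bounded measure, it differs from $(u^0\sigma_j)_-$ by at most $CM$. Thus (2.2) with $\varphi=-g$ gives

$$
\sum_j\int_{[0,T]\setminus Z_\ell}(u^0\sigma_j)_-\,dt\le CM. \tag{3.4}
$$

*Step 4: a lower bound for the loss.* Choose $j$ with $[g_j]=M$. Since $d<r$, all polynomials $P_\omega$ in $g_j$ have degree at most $r-2$. They are determined by their values at $\tau_1,\dots,\tau_{r-1}$. Hence $|P_{\bar\omega}(\tau_i)|\ge cM$ for some $\bar\omega$ and some $1\le i\le r-1$.

For fixed $s>\ell$ let

$$
S=\{t:\ell<|t-\tau_iT|<s\}.
$$

For large $T$, this set lies in $[0,T]\setminus Z_\ell$, and on it $u^0$ is odd about $\tau_iT$. The constants below do not depend on $s$.

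On $S$, the function $g_j$ differs by at most $CMs/T$ from $\hat g(t)=\sum_\omega P_\omega(\tau_i)e^{i\omega t}$. Moreover,

$$
\int_S|\hat g|\ge\Big|\int_S\hat g\,e^{-i\bar\omega t}\Big|\ge cM(s-\ell)-CM,\qquad \Big|\int_Su^0\hat g\Big|\le CM.
$$

In the last integral the constant term cancels by symmetry. By (3.3) we also have $|\sigma_j-g_j|\le Cs/T$ on $S$. Therefore

$$
2\int_S(u^0\sigma_j)_-\ge M\big(c(s-\ell)-C-Cs^2/T\big)-Cs^2/T.
$$

Compare this with (3.4). Choosing first $s$ and then $T$ large, we obtain $M\le Cs^2/T$. Since $s$ is now fixed, this is the required estimate. □

## 4 Necessity of the multiplicity condition

**Theorem 4.1.** *(Growth of the number of switches) Let $m=1$ and assume (H1). Suppose that all eigenvalues of $A$ lie on the imaginary axis, and that $i\omega_*\ne0$ has multiplicity $d\ge r$. Then*

$$
N(T)\ge c\,T^{1/n^2}
$$

*for all large $T$ with $|\sin(\omega_*T/2)|\ge\frac12$. If $d>r$, the estimate holds for all large $T$.*

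*Proof.* Here $\mathcal V$ is the full solution space of a scalar equation of order $n$. After division by $\beta_1$ we have

$$
\sigma(t)=P(t/T)+w(t),
$$

with $P$ monic of degree $r-1$ and $w\in\mathcal W$. By (3.1), $[\sigma]\le C$. Put

$$
u^1(t)=\operatorname{sgn}P(t/T),\qquad E=\{t\in[0,T]:\sigma(t)P(t/T)<0\}.
$$

Lemma 3.1(b) gives $|\int u^1w|\le C$. Hence

$$
T|P|_{L^1(0,1)}\le|\sigma|_1+C\le T|U|_{L^1(0,1)}+C.
$$

Since $U$ is the unique minimizer, $P\to U$ as $T\to\infty$.

*Step 1: the weighted size of $E$.* By (2.1),

$$
2\int_Eu^1\varphi=\int_0^Tu^1\varphi
$$

for all $\varphi$ in the complexification of $\mathcal W$. On $E$ we have $u^1w\le-|P(t/T)|$. The choice $\varphi=w$ thus gives the upper bound in

$$
c\le\int_E|P(t/T)|\,dt\le C. \tag{4.1}
$$

Since $d\ge r$, we may also take $\varphi=P(t/T)e^{i\omega_*t}$. Piecewise integration by parts gives

$$
2\int_E|P(t/T)|e^{i\omega_*t}dt=\frac{|P(1)|e^{i\omega_*T}-|P(0)|}{i\omega_*}+O(1/T).
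$$

Because $|U(0)|=|U(1)|>0$, the lower bound follows when $|\sin(\omega_*T/2)|\ge\frac12$. If $d>r$, multiply $\varphi$ by $t/T$. This removes the term $|P(0)|$, so the lower bound holds for all large $T$.

*Step 2: a deep point of $E$.* The sign changes of $\sigma$ and the zeros of $P(t/T)$ divide $[0,T]$ into at most $N(T)+r$ intervals. Up to a finite set, $E$ is a union of some of them. One of the latter, say $J$, satisfies

$$
\int_J|P(t/T)|\,dt\ge\eta:=\frac{c}{N(T)+r},
$$

where we take $c\le1$. We may assume $\eta\ge T^{-1/2}$, since otherwise the claim holds.

The function $w$ has constant sign on $J$, so $|J|\le L_0$ by Lemma 2.2(c). Since $P$ and $P'$ are bounded, it follows that $|J|\ge c\eta$ and that $|P(t/T)|\ge c\eta$ on $J$.

The value at $t$ of the polynomial part of $\sigma$ is a fixed linear function of $\sigma(t),\dots,\sigma^{(n-1)}(t)$. Lemma 2.2(b) therefore provides $t_0\in E$ with

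$$
|\sigma(t_0)|\ge c\eta^n,\qquad |P(t_0/T)|\ge c\eta.
$$

*Step 3: recurrence.* Let $\omega_1,\dots,\omega_\nu$ be the distinct positive frequencies, and let $\varepsilon=c_1\eta^n$ with $c_1$ small. Consider shifts $s$ such that

$$
|s|\le\varepsilon T,\qquad |e^{i\omega_ks}-1|\le\varepsilon\ \text{ for all }k,\qquad t_0+s\in[0,T].
$$

Such a shift changes $\sigma(t_0)$ and $P(t_0/T)$ by at most $C\varepsilon$. Hence $t_0+s\in E$ and $|P((t_0+s)/T)|\ge c\eta$.

These shifts have measure at least $c\varepsilon^{\nu+1}T$. To see this, cover the $\nu$-torus by $O(\varepsilon^{-\nu})$ closed cubes of side $\varepsilon$. During $[0,\varepsilon T]$, the orbit $(\omega_ks)_k$ spends time at least $c\varepsilon^{\nu+1}T$ in one cube. Subtract the first visiting time from all visiting times of that cube. If $t_0>T/2$, use the negatives of the resulting shifts.

The upper bound in (4.1) now gives $\eta^{1+n(\nu+1)}T\le C$. Since $n\ge2\nu+1\ge3$, the exponent is at most $n^2$. This proves the claim. □

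Theorems 3.1 and 4.1 together give the equivalence stated in the introduction.

The growth can be linear, which by Lemma 2.2(a) is the largest possible rate. The next example is the one-mode spacecraft with the usual constraint of insensitivity to frequency errors [LW]. That constraint amounts to doubling the flexible poles [PaS].

**Proposition 4.1.** *Let $m=1$, assume (H1), and let $A$ have characteristic polynomial $z^2(z^2+\omega^2)^2$ with $\omega>0$. Then $N(T)\ge cT$ for all large $T$ with $|\sin(\omega T/2)|\ge\frac12$.*

*Proof.* Scale time so that $\omega=1$, and put $s=t-T/2$. The odd part of a dual minimizer is again a minimizer. Up to a positive factor we may thus take

$$
\sigma=s(1+a\cos s)+b\sin s.
$$

If $|a|>1$, the values $\sigma(k\pi)$, $k\ge1$, alternate in sign, and we are done.

Let $|a|\le1$. Comparison with $b=0$ gives $\int_0^{T/2}\sigma_-\le|b|$. On the other hand, $\int_0^{2\pi}\sigma_-\ge2|b|-4\pi^2$. Hence $|b|\le4\pi^2$.

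Let $E=\{0<s<T/2:\sigma<0\}$. Since $1+a\cos s\ge\frac12\sin^2s$, we have $s|\sin s|\le8\pi^2$ on $E$. Every component $J$ of $\bar E$ therefore satisfies $\int_Js\,ds\le C$. But (2.1) gives

$$
2\int_Es\cos s\,ds=\int_0^{T/2}s\cos s\,ds=\tfrac T2\sin\tfrac T2+O(1).
$$

So $\bar E$ has at least $cT$ components. □

## 5 Flexible spacecraft

Consider the model of [IK] with $\nu$ flexible modes,

$$
\ddot\theta=g_0v,\qquad \ddot\eta_k+\omega_k^2\eta_k=g_kv,\quad k=1,\dots,\nu. \tag{5.1}
$$

Here $0<\omega_1<\dots<\omega_\nu$, $g_0>0$ and all $g_k\ne0$. The task is a rest-to-rest rotation through an angle $\Theta>0$. With $\omega_0=0$, put

$$
\delta=\min_{1\le k\le\nu}(\omega_k-\omega_{k-1}),\qquad \Lambda=\frac1\delta\sum_{k=1}^\nu\frac1k,\qquad R=96\nu\Lambda.
$$

For $a\in\mathbb R^\nu$ define

$$
f_a(s)=\sum_ka_k\sin\omega_ks,\qquad \sigma_a(s)=s-f_a(s),\qquad \Psi(a)=2\int_0^\infty(\sigma_a)_-\,ds.
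$$

The function $\Psi$ is convex, of class $C^1$, and independent of $T$. Let $\Psi^*$ be its convex conjugate. The horizon enters through

$$
\zeta(T)=\Big(\frac{1-\cos(\omega_kT/2)}{\omega_k}\Big)_{k=1}^\nu\in Q:=\prod_k[0,2/\omega_k].
$$

**Theorem 5.1.** *(Explicit bound and long maneuvers) For every $\zeta\in Q$, the function $\Psi(a)-\zeta\cdot a$ attains its minimum, and all minimizers satisfy $\max_k|a_k|\le96\Lambda$. If $T\ge2R$ and $a$ is a minimizer for $\zeta(T)$, the minimal effort control for (5.1) is*

$$
v(t)=\gamma\operatorname{sgn}\sigma_a(T/2-t),\qquad \gamma=\frac{\Theta}{g_0\big(T^2/4-2\Psi^*(\zeta(T))\big)}. \tag{5.2}
$$

*For every $T>0$, all switches lie within distance $R$ of $T/2$, and*

$$
N(T)\le2\nu+1+62\,\nu(1+\log\nu)\,\frac{\omega_\nu}{\delta}. \tag{5.3}
$$

*Proof.* Let $M=\max_l|a_l|=|a_k|$. The frequencies $0,\pm\omega_l$ are $\delta$-separated. For $S>0$ this gives

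$$
\int_0^S|f_a|\ge\Big|\int_0^Sf_ae^{-i\omega_ks}ds\Big|\ge\frac{MS}2-2M\Lambda,
$$

and also

$$
\Big|\int_0^Sf_a\Big|\le2M\Lambda,\qquad|\zeta\cdot a|\le2M\Lambda.
$$

Further, $\Psi(a)\ge\int_0^S(|f_a|+f_a)-S^2$. Taking $S=M/4$, we obtain

$$
\Psi(a)-\zeta\cdot a\ge M^2/16-6M\Lambda.
$$

Since $\Psi(0)=0$, the first assertion follows. In particular, for a minimizer all real zeros of $\sigma_a$ lie in $[-R,R]$.

For $T\ge2R$, the equation $\nabla\Psi(a)=\zeta(T)$ reads

$$
\int_0^{T/2}\sin(\omega_ks)\operatorname{sgn}\sigma_a(s)\,ds=0,\qquad k=1,\dots,\nu.
$$

The odd function $\operatorname{sgn}\sigma_a$ is also orthogonal on $(-T/2,T/2)$ to $1$ and to each $\cos\omega_ks$. Finally,

$$
\int_{-T/2}^{T/2}s\operatorname{sgn}\sigma_a\,ds=\int_{-T/2}^{T/2}|\sigma_a|\,ds=\frac{T^2}4+2\big(\Psi(a)-\zeta(T)\cdot a\big).
$$

Thus (5.2) is admissible. It is optimal by Hölder's inequality. For $T<2R$ the localization is trivial.

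To count the switches we use [PS, Part III, Problem 206.2]. It states that a nonzero sum $\sum_lP_l(t)e^{i\lambda_lt}$, with real $|\lambda_l|\le\Omega$ and $\sum_l(1+\deg P_l)\le n$, has at most $n-1+\Omega|J|/\pi$ zeros in an interval $J$. With $n=2\nu+2$, $\Omega=\omega_\nu$ and $|J|=2R$, this gives (5.3). □

All long maneuvers are thus obtained from one convex function of $\nu$ variables. The switching pattern around $T/2$ depends on $T$ only through the numbers $\cos(\omega_kT/2)$.

The dependence on the frequencies in (5.3) cannot be removed. In particular, the guess $2\nu+1$ can fail by any amount.

**Corollary 5.1.** *For $\nu=2$ and fixed $\omega_1$, we have $\sup_TN(T)\to\infty$ as $\omega_2\to\omega_1$.*

*Proof.* Given $K$, use Proposition 4.1 to fix $T$ such that the system with double poles $\pm i\omega_1$ has at least $K$ switches. With divided differences in the frequency, a basis of $\mathcal V_0$ converges uniformly on $[0,T]$ to a basis for that system. The dual minimizers, normalized to have monic polynomial part, are therefore bounded. Each of their limits is a dual minimizer of the limit problem, and so has at least $K$ sign changes. Sign changes persist under small uniform perturbations. □

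**Remark 5.1.** For $\nu=1$ we recover the known solution; see [P, K]. The switches are at $T/2$ and $T/2\pm s_1$, where $\omega_1s_1=\arccos(\cos^2(\omega_1T/4))$, and $\Psi^*=s_1^2$. Since $s_1\le T/2$, formula (5.2) then holds for all $T$. With the data of [IK] and $T=2,\ 2.5,\ 3,\ 10$, it gives $\gamma\approx1372.1,\ 590.1,\ 331.7,\ 27.10$. These values agree with their Table 1.

The following lemma is needed in Section 6. Its proof is in the Appendix.

**Lemma 5.1.** *There is an open set $\mathcal A\subset\mathbb R^\nu$ such that $\nabla\Psi(\mathcal A)$ is open and contains almost every point of $Q$, and such that for $a\in\mathcal A$:*

*(a) all real zeros of $\sigma_a$ are simple, and $\Psi''(a)$ is positive definite;*

*(b) no nonzero function in $\mathcal T=\operatorname{span}\{1,\cos\omega_ks,\sin\omega_ks\}$ vanishes at all these zeros.*

## 6 Nonlinear mechanical systems

Let $(\theta,\eta)\in\mathbb R\times\mathbb R^\nu$, and consider the Lagrangian

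$$
\tfrac12(\dot\theta,\dot\eta)\,I(\eta)\,(\dot\theta,\dot\eta)^T-V(\eta).
$$

We assume that $I$ and $V$ are smooth, that $I$ is positive definite, that $V'(0)=0$, and that $V''(0)$ is positive definite. The scalar force $v$ acts on $\theta$. Examples are a cart carrying a multiple pendulum and a hub with finitely many nonlinear elastic modes.

Let $p$ be the momentum conjugate to $\theta$, and let $z$ consist of $\eta$ and its momentum. With the Hamiltonian $H$ and the standard symplectic matrix $\mathbb J$, the equations are

$$
\dot\theta=H_p(p,z),\qquad\dot p=v,\qquad\dot z=\mathbb JH_z(p,z). \tag{6.1}
$$

We assume that the linearization of (6.1) at the origin is controllable. The matrix $A_0=\mathbb JH_{zz}(0)$ is invertible and similar to a skew-symmetric matrix. Controllability by one input forces its eigenvalues $\pm i\omega_1,\dots,\pm i\omega_\nu$ to be simple. The linearization is therefore equivalent to (5.1).

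We minimize $|v|_{L^\infty}$ among all controls steering $(\theta,p,z)$ from $(0,0,0)$ to $(\Theta,0,0)$, where $\Theta>0$ is fixed.

**Theorem 6.1.** *(Slow nonlinear maneuvers) Under these assumptions there are $T_0$ and $L$ with the following properties.*

*(i) For $T\ge T_0$ an optimal control exists. Every optimal control equals $\gamma$ on $(0,T/2-L)$ and $-\gamma$ on $(T/2+L,T)$, where $\gamma$ is the minimal effort.*

*(ii) Suppose also that $\omega_1,\dots,\omega_\nu$ are rationally independent. Then, for all $T$ outside a set of density zero, every optimal control is bang-bang and has exactly as many switches as the optimal control of the linearization. In particular, (5.3) holds for these $T$.*

*Proof.* *Step 1: coordinates.* For small $p$, let $z^*(p)$ be the solution of $H_z=0$ near $0$. Put $y=z-z^*(p)$ and $b=-dz^*/dp$. With $k=H_{pz}(0)$, replace $\theta$ by

$$
\vartheta=\theta-k\cdot A_0^{-1}y+\int_0^pk\cdot A_0^{-1}b(p')\,dp'.
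$$

This leaves the end conditions unchanged, and (6.1) becomes

$$
\dot\vartheta=e(p)+G(p,y),\qquad\dot p=v,\qquad\dot y=A_0y+F(p,y)+b(p)v.
$$

The smooth functions $F$ and $G$ vanish for $y=0$, and their first derivatives vanish at the origin. Further $e(0)=0$, and $e'(0)>0$ because it is a Schur complement of $H''(0)$. Rescale $\vartheta$ and $\Theta$ so that $e'(0)=1$. Choose linear coordinates for $y$ in which $A_0$ is skew-symmetric.

Normalize $H(0)=0$. Near the origin, $|\dot H|=|vH_p|\le C|v|\sqrt H$. Every control of size $O(T^{-2})$ therefore gives

$$
|p|+|y|\le C/T\qquad\text{on }[0,T]. \tag{6.2}
$$

*Step 2: a competitor.* Take $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$ and $\int\chi=0$, such that $X=\int(\frac12-x)\chi\,dx$ is close to $\frac14$. On $[0,T-1]$ use

$$
v(t)=\lambda T^{-2}\chi\big(t/(T-1)\big).
$$

Then $p(T-1)=0$, and (6.2) gives $\vartheta(T-1)=\lambda X+O(1/T)$. By continuity, some $\lambda=\Theta/X+O(1/T)$ gives $\vartheta(T-1)=\Theta$.

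Put $A(p)=A_0+F_y(p,0)$ and

$$
y_1=A(p)^{-1}b(p)v,\qquad y_2=A(p)^{-1}\dot y_1,\qquad\hat y=y+y_1+y_2.
$$

Then $\frac d{dt}\hat y=A(p)\hat y+\dot y_2+O(|y|^2)=A_0\hat y+O(|\hat y|/T+T^{-4})$. Gronwall's inequality gives $y(T-1)=\hat y(T-1)=O(T^{-3})$. By controllability of the linearization and the inverse function theorem, a control of size $O(T^{-3})$ on $[T-1,T]$ completes the transfer.

It follows that $\gamma\le(4\Theta+o(1))T^{-2}$. An optimal control exists by (6.2) and weak compactness, since the system is affine in $v$.

Let $v=\gamma u$ be optimal, and put $u^0=\operatorname{sgn}(T/2-t)$. We have $\int u=0$ and $\Theta=\gamma\int(T/2-t)u\,dt+O(1/T)$. Hence $\int|T/2-t|\,|u-u^0|\,dt=o(T^2)$, and so

$$
|u-u^0|_1=o(T). \tag{6.3}
$$

*Step 3: the adjoint.* Apply the maximum principle with $\gamma$ as an additional constant state. It gives a costate $(\alpha,\rho,\psi)$ for $(\vartheta,p,y)$, with $\alpha$ constant. This costate is nonzero, since otherwise transversality for $\gamma$ would make all multipliers vanish. It satisfies

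$$
\dot\rho=-\alpha(e'+G_p)-\psi\cdot(F_p+b'v),\qquad\dot\psi=-(A_0+F_y)^T\psi-\alpha G_y.
$$

Moreover, $u=\operatorname{sgn}\sigma$ almost everywhere on $\{\sigma\ne0\}$, where

$$
\sigma=\rho+w,\qquad w=\psi\cdot b(p).
$$

Let $M=|\alpha|+\max|\psi|$. If $M=0$, then $\sigma$ is a nonzero constant, contrary to $\int u=0$. So $M>0$. By (6.2) and Gronwall's inequality,

$$
\dot\rho=-\alpha+O(M/T),\qquad\dot\psi=-A_0^T\psi+O(M/T),\qquad|\alpha|+|\psi(t)|\ge cM. \tag{6.4}
$$

*Step 4: the ratio $\ell=M/|\alpha|$ is bounded.* Suppose that $\ell\to\infty$ along a sequence $T\to\infty$, the value $\ell=\infty$ being allowed. Then $|\psi|\ge cM$ everywhere.

For bounded $s$, the value $w(t+s)$ differs by $O(M/T)$ from $\psi(t)\cdot e^{-A_0s}b(0)$. By controllability this is a nonzero trigonometric sum without constant term. Lemma 2.2(c) and compactness give constants $c_0,L_1$ with the following property.

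$(*)$ If $\rho(t)\le c_0M$ and $t\le T-L_1$, then $\sigma\le-c_0M$ on a subset of $[t,t+L_1]$ of measure at least $c_0$. The same holds for $-\rho$ and $-\sigma$.

By $(*)$ and (6.3), there are $t_-<T/2<t_+$ with

$$
t_+-t_-=o(T),\qquad\rho(t_-)>c_0M,\qquad\rho(t_+)<-c_0M.
$$

Then (6.4) gives $2c_0M\le\alpha(t_+-t_-)+o(M)$. Hence $\alpha>0$ and $\ell=o(T)$, and so $\dot\rho=-\alpha(1+o(1))$.

Let $t_0\in(t_-,t_+)$ be the zero of $\rho$, and put $u^1=\operatorname{sgn}\rho$. Then $u=u^1$ for $|t-t_0|>C\ell$. The integral of $e^{-A_0t}u^1$ over any interval is bounded. Variation of constants and Gronwall's inequality thus give

$$
|y|\le C\gamma\ell. \tag{6.5}
$$

We now estimate $\int uw$ in two ways. First, $(u-u^1)w\ge0$ almost everywhere, because $u\ne u^1$ forces $u^1w\le-|\rho|$. Applying $(*)$ on $(t_0-c_0\ell/2,t_0)$ gives $\int(u-u^1)w\ge cM\ell$. Also,

$$
w=-\tfrac d{dt}\big(\psi\cdot A_0^{-1}b(0)\big)+O(M/T),
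$$

so $|\int u^1w|\le CM$. Consequently

$$
\int uw\ge cM\ell-CM.
$$

Second,

$$
\tfrac d{dt}(\psi\cdot y)=\gamma uw+\psi\cdot(F-F_yy)-\alpha G_y\cdot y.
$$

Here $F-F_yy=O(|y|^2)$ and $G_y=O(1/T)$, while $y(0)=y(T)=0$. Integrating, and using (6.5) and $\gamma\le CT^{-2}$, we find

$$
\Big|\int uw\Big|\le CM\ell^2/T+CM.
$$

The two estimates give $c\ell\le C+C\ell^2/T=C+o(\ell)$. This contradicts $\ell\to\infty$.

*Step 5: proof of (i).* Since $\int u=0$, the function $\sigma$ has a zero $t_0$. By (6.4) and Step 4,

$$
\sigma(t)=\alpha(t_0-t)+O(|\alpha|).
$$

Now $\int u=0$ gives $|t_0-T/2|\le C$, and (6.3) gives $\alpha>0$. This proves (i). The argument for (6.5) also yields $|y|\le C\gamma$.

*Step 6: the linear end conditions hold approximately.* The matrix $A(p)$ has simple eigenvalues $\pm i\omega_k(p)$. Time reversal shows that $\omega_k(p)$ is even in $p$. Hence

$$
\phi_k(t):=\int_0^t\omega_k(p(s))\,ds=\omega_kt+O(1/T).
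$$

Let $\xi_k$ be the pairing of $y$ with a smooth left eigenvector of $A(p)$. Then

$$
\dot\xi_k=i\omega_k(p)\xi_k+\hat b_k(p)v+O(\gamma^2),
$$

where $\hat b_k(0)\ne0$ by controllability. Since $\xi_k$ vanishes at both ends, $\int e^{-i\phi_k}\hat b_k(p)u\,dt=O(1/T)$. Integrate by parts on the two outer intervals, where $u$ is constant, and compare directly on the window. This gives

$$
\int_0^Te^{-i\omega_kt}u\,dt=O(1/T). \tag{6.6}
$$

*Step 7: proof of (ii).* Consider a sequence $T\to\infty$ with $\zeta(T)\to\nabla\Psi(a)$ for some $a\in\mathcal A$. The minimizers $a_T$ of Theorem 5.1 are bounded. They converge to $a$, since $\Psi$ is convex and $\Psi''(a)$ is positive definite.

Use the variable $s=T/2-t$. By (6.4) and Step 5, a subsequence of $\sigma/\alpha$ converges in $W^{1,\infty}_{\rm loc}$ to a function $\sigma_\infty\in s+\mathcal T$. The difference $\operatorname{sgn}\sigma_\infty-\operatorname{sgn}\sigma_a$ has compact support. It is orthogonal to $\mathcal T$, by (6.6), by $\int u=0$, and by the end conditions satisfied by $\operatorname{sgn}\sigma_{a_T}$. In particular,

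$$
\int(\operatorname{sgn}\sigma_\infty-\operatorname{sgn}\sigma_a)(\sigma_\infty-\sigma_a)\,ds=0.
$$

The two signs therefore agree almost everywhere, and $\sigma_\infty$ vanishes at all zeros of $\sigma_a$. Lemma 5.1(b) gives $\sigma_\infty=\sigma_a$. These zeros are simple. For large $T$ in the sequence, both $\sigma$ and $\sigma_{a_T}$ thus have exactly as many zeros as $\sigma_a$, and each zero is a sign change.

The set $\mathcal K=Q\setminus\nabla\Psi(\mathcal A)$ is compact and null. We have shown that $\operatorname{dist}(\zeta(T),\mathcal K)\to0$ along every sequence $T\to\infty$ for which the conclusion of (ii) fails. By rational independence, $(\omega_kT/2)_k$ is equidistributed on the torus. The preimage of $\mathcal K$ in the torus is also compact and null. Hence the exceptional horizons have density zero. □

For the exceptional horizons, the theorem does not exclude singular arcs or chattering inside the window.

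## 7 Appendix

*Proof of Lemma 5.1.* Let $\mathcal A_0$ be the open set of those $a$ for which all real zeros of $\sigma_a$ are simple. We first show that its complement is null. A multiple zero at $s=0$ occurs only for $a$ on a hyperplane. For fixed $a$, a multiple zero of $\sigma_{\lambda a}$ at some $s>0$ makes $1/\lambda$ a critical value of the analytic function $f_a(s)/s$. This allows only countably many $\lambda$.

The components of $\nabla\Psi(a)$ are finite sums of cosines, evaluated at the endpoints of the intervals of $\{s>0:\sigma_a(s)<0\}$. On each closed ball, $\nabla\Psi$ is therefore a continuous subanalytic map, and the complement of $\mathcal A_0$ is a subanalytic set. A null subanalytic set has dimension less than $\nu$, and such maps do not increase dimension [BM]. Thus $\nabla\Psi(\mathbb R^\nu\setminus\mathcal A_0)$ is null.

On $\mathcal A_0$, the positive zeros $s_i$ of $\sigma_a$ are locally analytic functions of $a$. With $S_i=(\sin\omega_ks_i)_k$ we have

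$$
\nabla s_i=\frac{S_i}{\sigma_a'(s_i)},\qquad\Psi''(a)=2\sum_i\frac{S_iS_i^T}{|\sigma_a'(s_i)|}.
$$

Let $\mathcal A_1\subset\mathcal A_0$ be the open set on which $\Psi''$ is nonsingular. By Sard's theorem, $\nabla\Psi(\mathcal A_0\setminus\mathcal A_1)$ is null.

On $\mathcal A_1$ the vectors $S_i$ span $\mathbb R^\nu$, so $\nu$ of the zeros form local coordinates. In these coordinates, $\det(1-\cos\omega_ks_i)$ is analytic. It is not identically zero, because the functions $1-\cos\omega_ks$ are linearly independent.

Let $\mathcal A\subset\mathcal A_1$ be the open set on which the vectors $(1-\cos\omega_ks_i)_k$ also span $\mathbb R^\nu$. Then $\mathcal A_1\setminus\mathcal A$ is null. Since $\nabla\Psi$ is a local diffeomorphism on $\mathcal A_1$, the image of this set is null and $\nabla\Psi(\mathcal A)$ is open. Every point of $Q$ is a value of $\nabla\Psi$ by Theorem 5.1. Hence almost every point of $Q$ lies in $\nabla\Psi(\mathcal A)$.

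Property (a) holds by construction. For (b), let $\varphi\in\mathcal T$ vanish at $0$ and at all $\pm s_i$. Its odd part is a combination of the functions $\sin\omega_ks$, and its even part is a combination of the functions $1-\cos\omega_ks$. Both parts vanish at all $s_i$. By the two spanning properties, $\varphi=0$. □
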